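\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{propo}{Proposition}[section]
\newtheorem{Fact}{Fact}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\e}{\epsilon}
\newcommand{\s}{\sigma}
\newcommand{\id}{\mathrm{id}}
\newcommand{\SSS}{\mathcal S_1}
\newcommand{\mm}{\mathfrak m}
\newcommand{\nn}{\mathfrak n}
\newcommand{\sT}{\mathsf T}
\newcommand{\sE}{\mathsf E}
\newcommand{\sW}{\mathsf W}
\newcommand{\se}{\mathsf e}
\newcommand{\one}{\mathbf 1}

\title{Exact clustering constants for tail empirical and quantile processes, from the Poisson range to the Gaussian range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the uniform empirical and quantile processes on $[0,a_n]$, where $a_n\downarrow0$, $na_n\uparrow\infty$, $a_n\log\log n\to0$ and $na_n/\log\log n\to c\in(0,\infty]$. We find the exact almost sure rates, constants included, at which they cluster in the uniform norm to the entropy balls of Deheuvels and Mason. For the quantile process the rate is the larger of two terms, which cross when $na_n$ is of order $(\log\log n)^{4/3}$. When $c=\infty$ and $na_n/(\log\log n)^{7/3}$ has a limit in $[0,\infty]$, we also find the exact rates and constants of clustering to the Strassen set. The proofs rest on a product formula for the taut strings of a Poisson process.
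\end{abstract}

\section{Introduction}

Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. Let $F_n$ be the empirical distribution function of the first $n$ of them, and $F_n^{-1}(t):=\inf\{x\ge0:F_n(x)\ge t\}$. The empirical and quantile processes are $\alpha_n:=\sqrt n(F_n-\id)$ and $\beta_n:=\sqrt n(F_n^{-1}-\id)$. Given bandwidths $a_n\downarrow0$ with $k_n:=na_n\uparrow\infty$, put
\[
L_n:=\log\log n,\qquad \delta_n:=\Big(\frac{L_n}{k_n}\Big)^{1/2},\qquad
\tilde\alpha_n:=\frac{\alpha_n(a_n\cdot)}{\sqrt{2a_nL_n}},\qquad
\tilde\beta_n:=\frac{\beta_n(a_n\cdot)}{\sqrt{2a_nL_n}} .
\]
We write $d(f,\mathcal K)$ for the uniform distance on $[0,1]$ from $f$ to a set $\mathcal K$. Mason \cite{Mason} proved that, if $\delta_n\to0$, the almost sure limit set of $\tilde\alpha_n$ is the Strassen set $\SSS$. This is the set of absolutely continuous $f$ with $f(0)=0$ and $\int_0^1f'^2\le1$.

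In the Poisson range $\delta_n\to\delta\in(0,\infty)$ the limit sets are different. Let $h(x):=x\log x-x+1$ for $x\ge0$ and $\ell(x):=x-1-\log x$ for $x>0$, both being $+\infty$ elsewhere. For $g$ on an interval $[0,k]$ with $g(0)=0$, set
\[
I_h(g):=\int_0^kh(g'),\qquad I_\ell(g):=\int_0^k\ell(g')+g_s(k),\qquad I_2(g):=\frac12\int_0^k(g'-1)^2 .
\]
In $I_h$ and $I_2$ we require $g$ to be absolutely continuous. In $I_\ell$ it is nondecreasing and left-continuous, with singular part $g_s$. Taking $k=1$, define the entropy balls
\[
\mathcal E_\delta:=\{f:I_h(\id+\sqrt2\,\delta f)\le\delta^2\},\qquad
\mathcal Q_\delta:=\{f:I_\ell(\id+\sqrt2\,\delta f)\le\delta^2\}.
\]
The same definition with $I_2$ gives $\SSS$. Up to normalization and the convention at jumps, $\mathcal E_\delta$ and $\mathcal Q_\delta$ are the limit sets of $\tilde\alpha_n$ and $\tilde\beta_n$ found by Deheuvels and Mason \cite{DM}, the second one for the weak topology.

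A clustering rate measures how fast the distance to the limit set vanishes. For the Wiener process, Grill \cite{Grill} and Talagrand \cite{Tal} showed that its order is $(\log\log t)^{-2/3}$, without identifying the constant. Berthet \cite{Berthet} carried the upper bound over to empirical increments. For the tail processes, Varron \cite{Varron} proved that $\limsup L_n^{2/3}d(\tilde\alpha_n,\SSS)$ is at most a universal constant when $k_n/L_n^{7/3}\to\infty$. He obtained the same for $\tilde\beta_n$ when $k_n/L_n^{11/3}\to\infty$. These two conditions come from Gaussian approximation and from the Bahadur--Kiefer representation. This leaves open whether they are needed, what happens between them and the Poisson range, and what the constants are. We answer these questions under assumption (\ref{H}) below, together with the existence of $\lim k_n/L_n^{7/3}\in[0,\infty]$ when the target is $\SSS$.

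We work directly with the Poisson process and its taut string, the path of least energy in a tube around it. The link between taut strings and Strassen's law is discussed by Lifshits and Setterqvist \cite{LS}. The typical behaviour of the Brownian string was studied further by Schertzer \cite{Sch} and by Lifshits and Podchishchailov \cite{LP}. Clustering depends instead on the second term in the logarithm of a large deviation probability. We reach it through an exact formula for the faces of the Poisson string (Lemma \ref{face}). This is a two-sided counterpart of the descriptions of concave majorants in \cite{Groen,AP}.

Theorems \ref{T1}, \ref{T2} and \ref{T3} are stated in \S2 and proved in \S3.

\section{Main Results}

We assume throughout that, ultimately in $n$,
\begin{equation}\label{H}
a_n\downarrow0,\qquad k_n\uparrow\infty,\qquad a_nL_n\to0,\qquad \delta_n\to\delta\in[0,\infty).
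\end{equation}
For $|\theta|<1$ let $\Lambda(\theta):=x^2/2$, where $x$ is the unique positive solution of
\begin{equation}\label{Lambda}
\Big(\tanh x-\frac1x\Big)\Big(\coth x-\frac1x\Big)=\theta^2 .
\end{equation}
The function $\Lambda$ is even and positive, and it increases to $\infty$ as $\theta\uparrow1$. For $u>0$ and $\phi\in L^\infty[0,u]$, put
\[
J_u(\phi):=\sup_\theta\int_0^u\big(\theta'\phi-\Lambda(\theta)\big),
\]
the supremum being over Lipschitz $\theta:[0,u]\to(-1,1)$ with $\theta(0)=0$. Set
\[
\sT(u,\psi):=\int_0^ue^{-\delta\psi},\qquad
\sE(u,\psi):=\int_0^u\frac{\delta\psi-1+e^{-\delta\psi}}{\delta^2},
\]
where the last integrand is $\psi^2/2$ if $\delta=0$. Let $\mathcal A_\delta$ be the set of pairs $(u,\psi)$ with $\psi\in L^\infty[0,u]$, $\sT\le1$ and $\sE=1$. For $\delta,\nu\ge0$ with $\delta\nu=0$, define
\[
\rho(\delta,\nu):=\sup\Big\{\rho>0:\ J_u(\rho^3\psi)\le\nu\rho^2\int_0^u\psi^3\ \text{ for some }(u,\psi)\in\mathcal A_\delta\Big\}
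\]
and $\gamma(\delta,\nu):=\rho(\delta,\nu)/\sqrt2$. We check in \S3.1 that these numbers lie in $(0,\infty)$.

\begin{theo}\label{T1}
Under (\ref{H}) we have, almost surely,
\[
\limsup_{n\to\infty}L_n^{2/3}\,d(\tilde\alpha_n,\mathcal E_{\delta_n})=\gamma(\delta,0).
\]
\end{theo}

The quantile process calls for a second constant. For $t_1<\dots<t_m$, let $V(t)$ be the largest product of the lengths of $m$ non-overlapping intervals, ordered from left to right, the $i$-th of which lies in $[t_i-\frac12,t_i+\frac12]$. Put
\[
Z(X):=1+\sum_{m\ge1}e^{-m}\int_{0<t_1<\dots<t_m<X}\frac{dt}{V(t)},\qquad
\mu:=\lim_{X\to\infty}\frac{\log Z(X)}X .
\]
Since $V$ is submultiplicative under concatenation, $Z(X+X')\ge Z(X)Z(X')$. So the limit exists and $Z(X)\le e^{\mu X}$. Also $\mu\ge1/e$ because $V\le1$, and $\mu<\infty$ by Lemma \ref{oper}.

\begin{theo}\label{T2}
Under (\ref{H}) we have, almost surely,
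\[
\limsup_{n\to\infty}\ \frac{d(\tilde\beta_n,\mathcal Q_{\delta_n})}
{\max\big\{\gamma(0,0)\,L_n^{-2/3},\ \tfrac12(\mu/k_n)^{1/2}\big\}}=1 .
\]
\end{theo}

\begin{rem}
If $na_n=cL_n$, the two balls are the fixed limit sets of \cite{DM}. The empirical process then clusters at rate $L_n^{-2/3}$, whereas
\[
\limsup_{n\to\infty}L_n^{1/2}\,d(\tilde\beta_n,\mathcal Q_{1/\sqrt c})=\tfrac12\sqrt{\mu/c}\qquad\text{a.s.}
\]
This slower rate is produced by runs of about $\sqrt{L_n}$ spacings, each about $\sqrt{L_n}$ times longer than usual. It prevails up to $k_n=\mu L_n^{4/3}/(4\gamma(0,0)^2)$.
\end{rem}

Our last result concerns the Strassen set itself.

\begin{theo}\label{T3}
Assume (\ref{H}) with $\delta=0$, and that $L_n^{7/6}/k_n^{1/2}\to\omega\in[0,\infty]$. If $\omega<\infty$ then, almost surely,
\begin{align*}
\limsup_{n\to\infty}L_n^{2/3}\,d(\tilde\alpha_n,\SSS)&=\gamma(0,\omega/6),\\
\limsup_{n\to\infty}L_n^{2/3}\,d(\tilde\beta_n,\SSS)&=\max\big\{\gamma(0,\omega/3),\ \omega/\sqrt2\big\}.
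\end{align*}
If $\omega=\infty$ then, almost surely,
\[
\limsup_{n\to\infty}\frac{d(\tilde\alpha_n,\SSS)}{\delta_n}=\frac1{3\sqrt2},\qquad
\limsup_{n\to\infty}\frac{d(\tilde\beta_n,\SSS)}{\delta_n}=\frac1{\sqrt2}.
\]
\end{theo}

\begin{rem}
For the bandwidths of Theorem \ref{T3}, either process clusters to $\SSS$ at rate $L_n^{-2/3}$ if and only if $\omega<\infty$. Thus the exponent $7/3$ in \cite{Varron} is sharp, and for these bandwidths $11/3$ can be lowered to $7/3$. We do not treat $k_n=o(L_n)$, and we have no closed form for $\gamma$ or $\mu$.
\end{rem}

\section{Proofs}

The letters $c,C$ denote positive constants which may change from line to line. We write $A\preceq B$ for $A\le Ck^CB$.

\subsection{The main estimate and two preliminaries}

Let $\xi_1,\xi_2,\dots$ be independent standard exponential variables, with partial sums $S_i$ and counting process $\Pi$. Put $Q(y):=S_{\lceil y\rceil}$. For a function $X$ on $[0,k]$ and one of our three functionals $I$, set
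\[
\Delta(X,I):=\inf\Big\{\sup_{[0,k]}|X-g|:\ I(g)\le L\Big\}.
\]
Let $(k,L)$ run through a sequence with $L\to\infty$ and $(L/k)^{1/2}\to\delta<\infty$, and put $R_0:=k^{1/2}L^{-1/6}$. We consider four cases:
\[
\begin{array}{cll}
\text{case}&\Delta&R\\\hline
1&\Delta(\Pi,I_h)&\rho(\delta,0)R_0\\
2&\Delta(Q,I_\ell)&\max\{\rho(0,0)R_0,\sqrt{\mu L/2}\}\\
3&\Delta(\Pi,I_2)&\rho(0,\omega/6)R_0\ \text{ if }\omega<\infty,\quad L/3\ \text{ if }\omega=\infty\\
4&\Delta(Q,I_2)&\max\{\rho(0,\omega/3)R_0,L\}\ \text{ if }\omega<\infty,\quad L\ \text{ if }\omega=\infty .
\end{array}
\]
In cases 3 and 4 we assume that $\delta=0$ and $L/R_0\to\omega$. In cases 2 and 4 we assume that $k\le L^5$.

\begin{propo}\label{main}
In each case, for every $\e\in(0,1)$ there is $c>0$ such that, ultimately,
\begin{align}
\PP\big(\Delta>(1+\e)R\big)&\le\exp(-L-cL^{1/3}),\label{up}\\
\PP\big(\Delta>(1-\e)R\big)&\ge\exp(-L+cL^{1/3}).\label{low}
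\end{align}
\end{propo}

We first record some properties of $J_u$. It is convex and even, and $J_u(0)=-u\Lambda(0)<0$. Integration by parts and a change of variable give, for Lipschitz $\chi$ and $\lambda>0$,
\begin{equation}\label{Jprop}
J_u(\phi+\chi)\le J_u(\phi)+|\chi(u)|+\int_0^u|\chi'|,\qquad
J_{\lambda u}(\phi(\cdot/\lambda))=\lambda J_u(\phi/\lambda).
\end{equation}
If $\phi$ is continuous and piecewise linear with $\phi(u)=0$, then $J_u(\phi)=\int_0^u\Lambda^*(\phi')$, where the star denotes the Legendre transform. If $\phi$ is extended by $0$ and $v>0$, then $J_u(\phi(\cdot+v))\le J_u(\phi)$; to see this, replace $\theta$ by $\theta((\cdot-v)_+)$ and use $\Lambda\ge\Lambda(0)$. Finally, steep ramps from $0$ to $\pm\frac12$ show that $J_u(\phi)\ge\frac12\|\phi\|_\infty-u\Lambda(\frac12)$.

On $\mathcal A_\delta$ we have $u\le\delta^2+e$, because $x-1+(1+e)e^{-x}\ge1$. Hence $\|\psi\|_\infty\ge c$ there. On $\mathcal A_0$ we also have $\int\psi^3\le2\|\psi\|_\infty$. It follows that $\rho(\delta,\nu)<\infty$. Since $\mathcal A_\delta$ contains a pair with $\psi$ a positive constant, (\ref{Jprop}) gives $\rho(\delta,\nu)>0$. The pair $(1,\sqrt2)$ gives
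\begin{equation}\label{2nu}
\rho(0,\nu)\ge2\nu .
\end{equation}

The next lemma is a functional form of Bernstein's inequality. Let $\mathcal K_h,\mathcal K_\ell,\mathcal K_2$ be the sets $\{I\le L\}$ of functions on $[0,k]$.

\begin{lem}\label{haus}
Every element of $\mathcal K_h$ (resp.\ $\mathcal K_\ell$) is at uniform distance at most $L/3$ (resp.\ $L$) from $\mathcal K_2$. Every element of $\mathcal K_2$ is at distance at most $L$ from $\mathcal K_h\cap\mathcal K_\ell$.
\end{lem}

\begin{proof}
Let $\lambda$ be a signed measure on $[0,k]$ of total variation 1. Put $\theta(t):=\lambda((t,k])$ and $v:=\int\theta^2$. Then $|\theta|\le1$, and
\[
\langle g\rangle:=\int(g-\id)\,d\lambda=\int\theta\,d(g-\id)
\]
has maximum $\sqrt{2Lv}$ on $\mathcal K_2$. Let $a=1/3$ if $g\in\mathcal K_h$, and $a=1$ if $g\in\mathcal K_\ell$. Fenchel's inequality gives
\[
s\langle g\rangle\le L+\frac{s^2v}{2(1-as)},\qquad 0<s<1/a,
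\]
so $\langle g\rangle\le\sqrt{2Lv}+aL$. The Hahn--Banach theorem on finite subsets of $[0,k]$ and the compactness of $\mathcal K_2$ prove the first claim.

For the second, let $g'=1+s\theta$ with $s:=(\sqrt{2Lv}-L)_+/v\le1/2$, and $s:=0$ if $v=0$. Both $I_h(g)$ and $I_\ell(g)$ are at most $s^2v/(2(1-s))\le L$, and $\langle g\rangle\ge\sqrt{2Lv}-L$. Now apply the Hahn--Banach theorem in $C[0,k]$.
\end{proof}

\subsection{The taut strings of a Poisson process}

For $\s=\pm1$, define the \emph{pins}
\[
P_i^\s:=\big(S_i+\s p,\ i-\tfrac12-\s q\big),
\]
ordered as $P_0^+,P_1^-,P_1^+,P_2^-,\dots$ There are two types. The \emph{vertical} type has $(p,q)=(0,r-\frac12)$ with $r>1$. The \emph{horizontal} type has $(p,q)=(r,-\frac12)$ with $r\ge\frac12$. A function $g$ \emph{respects} a pin $(t,y)$ of sign $\s$ if $\s(g(t)-y)\ge0$. We ignore null events, such as the coincidence of two pins.

For $r>1$, the \emph{string} of order $m$ is the function $g$ minimizing the energy $E:=\int_0^\infty h(g')$ among the absolutely continuous functions which vanish on $(-\infty,0]$ and respect $P_1^\pm,\dots,P_m^\pm$. For the vertical type, $|g-\Pi|\le r$ on $[0,S_m]$. For the horizontal type, the left-continuous inverse $G$ of $g$, with $G(0)=0$, satisfies $|G-Q|\le r$ on $[0,m]$.

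By Jensen's inequality this is a strictly convex problem in finite dimension. The string is a polygonal line ending with a ray of slope 1. Cutting a corner lowers the energy, so every concave vertex is a pin of sign $+$ and every convex vertex is a pin of sign $-$. In particular, a side of slope 0 goes from the origin or a $+$ pin to a $-$ pin, and the vertices appear in the order of the pins. A side with increments $(\tau,Y)$ and slope $b=Y/\tau$ has energy $H:=\tau h(b)$. This equals $Y\ell(1/b)$ if $b>0$ and $\tau$ if $b=0$. Hence $I_\ell(G)\le E$.

A \emph{face} is a segment from a pin to a later pin, with $\tau>0$ and $b\ge0$, whose supporting line respects all the pins in between. A \emph{chain} is a succession of faces whose slope strictly decreases at the inner vertices of sign $+$ and strictly increases at those of sign $-$. By monotonicity, the condition on the supporting lines is equivalent to the polygonal line itself respecting these pins. So, between its first and last vertices, the string is a chain.

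A chain $g$ minimizes the energy among the nondecreasing curves $\tilde g$ which have the same ends and respect the intermediate pins. Indeed, $\tilde g=g$ on the faces of slope 0. Elsewhere $h(\tilde g')\ge h(g')+(\tilde g'-g')\log g'$, and the last term has a nonnegative integral by summation by parts. By strict convexity, \emph{at most one chain joins two given pins}.

The horizontal type has two special kinds of faces. The \emph{unit} faces $P_i^-P_i^+$ have slope $1/2r$, and the \emph{flat} faces $P_i^+P_{i+1}^-$ have slope 0. All other faces are called \emph{regular}. For this type a positive slope is at least $1/2r$, since the rise from $i-1$ to $i$ takes place within $[S_i-r,S_i+r]$. For $b>0$ put
\[
w:=2(q+pb),\qquad z=z(b):=q\log b+p(b-1),\qquad\text{so that}\quad dz=\frac w2\,\frac{db}b .
\]
Sides of slope 0 are given the value $z_*:=z(1/2r)$. For both types, $z$ is then a nondecreasing function of the possible slopes.

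Let $\pi$ be the density of $\xi_1-1$. With $v_0:=w\one_{\{\s=-\}}$ and $v_j:=w\one_{\{\s'=-\}}$, set
\[
\kappa_j^w(\s,\s'):=\int_{[0,w]^{j-1}}\prod_{l=1}^j\pi(v_l-v_{l-1})\,dv_1\cdots dv_{j-1}\ \le1 .
\]
A face from $P_i^\s$ to $P_{i+j}^{\s'}$ has height $Y=j-(\s'-\s)q$. Define a measure $\mm_{\s\s'}$ on the shapes $(\tau,Y)$ of faces as follows. On regular faces it is
\[
\frac{2Y}w\,\kappa_j^w(\s,\s')\,dz\qquad(j\ge1,\ Y>0,\ w>0).
\]
It gives mass 1 to the unit face, and it equals $d\tau/(2re)$ on flat faces.

\begin{lem}\label{face}
On the event that $P_i^\s P_{i+j}^{\s'}$ is a face, the law of its shape is the part of
\[
e^{-H-(\s'-\s)z}\,\mm_{\s\s'}
\]
corresponding to $j$. For consecutive faces these laws multiply.
\end{lem}

\begin{proof}
Consecutive faces depend on disjoint blocks of the $\xi_l$, which proves the last claim. Consider a regular face. Let $v_l$ be the height of its supporting line above $P_{i+l}^+$, and let $\Sigma:=S_{i+j}-S_i$. The constraints read $v_l\in[0,w]$, with $v_0,v_j$ as above. Moreover
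\[
\xi_{i+l}=(1+v_l-v_{l-1})/b,\qquad \Sigma=Y/b-(\s'-\s)p .
\]
The change to the variables $(b,v_1,\dots,v_{j-1})$ has Jacobian $Yb^{-j-1}$. When all the $\xi_{i+l}$ are positive, $\prod_l\pi(v_l-v_{l-1})=e^{-b\Sigma}$. So the law of $b$ is
\[
Y\kappa_j^w(\s,\s')\,b^{-j}e^{(b-1)\Sigma}\,db/b .
\]
The claim follows from the identity $j\log b-(b-1)\Sigma=H+(\s'-\s)z$. With $j=\Sigma=0$, this identity also covers the unit face. A flat face has law $e^{-\tau-2r}d\tau$, and $e^{2z_*}=2re^{1-2r}$.
\end{proof}

Suppose that the string has $F\ge1$ vertices, and number its bounded sides $1,\dots,F$. Let $\s_f$ be the sign of the right end of side $f$. Put $z_{F+1}:=0$ and
\[
d_f:=\s_f(z_f-z_{f+1})\ge0,\qquad D:=d_1+\dots+d_F .
\]
The density of $S_j$ at $\Sigma$ is at most $b^{1-j}e^{(b-1)\Sigma}$, for every $b>0$. Hence the first side, if it ends at $P_j^\s$ with slope $b>0$, has law at most $b^{1/2}e^{-H-\s z}d\tau$. If its slope is 0, its law is $e^{-\tau-r}d\tau\le e^{-H+z_*}d\tau$.

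From now on we suppose that $m,r\le Ck$, and we consider strings only on the event $\{S_m\le Ck\}$. The law of the first side is then at most $e^{-H-\s z}\mm_0$, where $\mm_0$ has total mass $\preceq1$. Lemma \ref{face} and summation by parts give, on $\{F\ge1\}$,
\begin{equation}\label{law}
\text{law of the string}\ \le\ e^{-E}\,\nn,\qquad
\nn:=\sum_{F,\s}e^{-D}\,\mm_0\otimes\mm_{\s_1\s_2}\otimes\dots\otimes\mm_{\s_{F-1}\s_F}.
\end{equation}
Here $\nn$ is restricted to the polygonal lines which bend as their signs prescribe.

To evaluate $\mm$ we use the following result (see \cite{Kyp}, Theorem 8.7).

\begin{Fact}\label{res}
Consider a spectrally negative L\'evy process with Laplace exponent $\Psi$, killed at rate $\varkappa\ge0$ and on leaving $[0,a]$. Its potential density from $x$ to $y$ is $\sW(x)\sW(a-y)/\sW(a)-\sW(x-y)$. Here $\sW$ vanishes on $(-\infty,0)$, is continuous on $[0,\infty)$, and has Laplace transform $1/(\Psi-\varkappa)$.
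\end{Fact}

\begin{lem}\label{kernel}
For $s>0$ let $M^w_{\s\s'}(s):=\sum_j\frac{2Y}w\kappa_j^w(\s,\s')e^{-4sY/w^2}$. For both types, as $w\to\infty$,
\[
M^w(s)\to M(s):=\begin{pmatrix}A&B/2\\2B&A\end{pmatrix}
\]
locally uniformly with all derivatives. Here, with $x:=\sqrt{2s}$,
\[
A:=\frac d{ds}(x\coth2x),\qquad B:=-\frac d{ds}\,\frac x{\sinh2x}.
\]
The entries of $M$ are positive, have negative derivatives and vanish at infinity. For $|\theta|<1$, the Perron root $\varrho(s,\theta)$ of the matrix $\big(M_{\s\s'}(s)/(1-\s'\theta)\big)$ equals 1 if and only if $s=\Lambda(\theta)$.
\end{lem}

\begin{proof}
Let $\zeta:=e^{-4s/w^2}$ and $\Gamma:=\sum_j\zeta^j\kappa_j^w$. Apply Fact \ref{res} to the process with unit drift and jumps $-1$ at rate $\zeta$, with $\varkappa=1-\zeta$ and $a=w+1$. Then $\sW(0)=1$, and $\sW$ has transform $1/(\lambda-1+\zeta e^{-\lambda})$. The intensity of jumps landing at $y$ is $\zeta$ times the potential density at $y+1$. Hence, for $w>1$,
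\begin{gather*}
\Gamma_{++}=\Gamma_{--}=\frac{\zeta\sW(w)}{\sW(w+1)},\qquad \Gamma_{+-}=\frac\zeta{\sW(w+1)},\\
\Gamma_{-+}=\zeta\,\frac{\sW(w)^2-\sW(w-1)\sW(w+1)}{\sW(w+1)} .
\end{gather*}
For small $c$, the only zero of $\lambda-1+e^{-\lambda}$ in $\{\Re\lambda\ge-c\}$ is the double zero at 0. By Rouch\'e's theorem, for large $w$ the function $\lambda-1+\zeta e^{-\lambda}$ has exactly two zeros there. They are $\lambda_\pm=\pm2x/w+O(w^{-2})$, and the derivative at $\lambda_\pm$ equals $\lambda_\pm$. Subtracting $1/(\lambda+1)$ from the transform and shifting the inversion contour, we get, uniformly in large $w$,
\[
\sW(t)=e^{\lambda_+t}/\lambda_++e^{\lambda_-t}/\lambda_-+O(e^{-ct}).
\]
Thus $\sW(w)\sim(w/x)\sinh2x$ and $\sW(w+1)-\sW(w)\to2\cosh2x$, while $\sW(w)^2-\sW(w-1)\sW(w+1)\to4$. Consequently
\[
\tfrac w2(1-\Gamma_{++})\to x\coth2x,\qquad
\tfrac w2\Gamma_{+-}\to\frac x{2\sinh2x},\qquad
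\tfrac w2\Gamma_{-+}\to\frac{2x}{\sinh2x}.
\]
By convexity we may differentiate in $s$. This gives the limit of $M^w$ with $j$ in place of $Y$. On the diagonal $Y=j$. Off the diagonal $|Y-j|\le w+1$ and $\Gamma=O(1/w)$, so the replacement is harmless. The mode of convergence and the signs follow because the $M^w$ are Laplace transforms, and $A,B$ are nonzero and vanish at infinity.

Since $A(0+)=4/3$, the root $\varrho(s,\theta)$ decreases in $s$ from a value above 1 to 0. At the point where it equals 1 we have $\theta^2=(1-A-B)(1-A+B)$. This is (\ref{Lambda}), because
\[
1-A-B=\tanh x\,(\tanh x-1/x),\qquad 1-A+B=\coth x\,(\coth x-1/x).\qedhere
\]
\end{proof}

\subsection{Exponential inequalities}

Consider first the horizontal type, and rescale by setting $x:=2rb$ and $\hat\tau:=\tau/2r$. Then $z=z_*+\hat z(x)$, where $\hat z(0):=0$ and $\hat z(x):=\frac12(x-1-\log x)$ for $x\ge1$. On regular faces $w=x-1$, $\hat\tau=Y/x$ and $\mm=Y\kappa_j^{x-1}dx/x$. In these variables $\mm$ does not depend on $r$.

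The \emph{state} after a side is the pair $(x,\s)$ formed by its rescaled slope and the sign of its right end. Write $\mathbf o:=(0,-)$. For $s>0$ define
\[
T_s\varphi(x,\s):=\sum_{\s'}\int\one_{\{\s(x-x')>0\}}\,e^{-|\hat z(x)-\hat z(x')|-s\hat\tau}\,\varphi(x',\s')\,d\mm_{\s\s'},
\]
where $x'$ and $\hat\tau$ refer to the face over which we integrate.

\begin{lem}\label{oper}
We have $\mu<\infty$. For $s>\mu$, the function $\sum_{n\ge0}T_s^n1$ is bounded.
\end{lem}

\begin{proof}
The faces with $x'>x_0$ contribute to $T_s1$ at most
\[
\sup_{x'>x_0}\sum_{\s'}M_{\s\s'}^{x'-1}\big(s(x'-1)^2/4x'\big),
\]
which tends to 0 as $x_0\to\infty$ by Lemma \ref{kernel}. The other faces contribute at most
\[
\frac1{es}+e^{-s}+2\int_1^{x_0}\sum_{Y\ge1}Ye^{-sY/x}\,\frac{dx}x .
\]
So $T_s$ is bounded for the uniform norm, and $\|T_s\|\to0$ as $s\to\infty$.

A path from $\mathbf o$ to $\mathbf o$ consists of a chain from $P_1^-$ to some $P_m^+$, followed by a flat face. That face has total weight $1/(es)$. To compute the weight of the chain, take $r=1/2$, so that $z=\hat z$, and write $t_i=S_i$. By corner cutting, the curve of least energy from $P_1^-$ to $P_m^+$ which respects the pins is a chain, and it is the only one. Its length is $X=1+t_m-t_1$. By Jensen's inequality on each interval $\{i-1<g<i\}$, its energy is $E=X-m-\log V(t)$. By Lemma \ref{face}, its weight is $e^{E-sX}$ times its law $e^{-(t_m-t_1)}dt_2\cdots dt_m$. Therefore
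\begin{equation}\label{loop}
\sum_{n\ge1}T_s^n\one_{\mathbf o}(\mathbf o)=\frac1s\sum_{m\ge1}e^{-m}\int_{0=t_1<\dots<t_m}\frac{e^{-s(1+t_m)}}{V(t)}\,dt_2\cdots dt_m .
\end{equation}
For large $s$ the left side is finite. Then $Z(X)\le1+CXe^{sX}$, so $\mu<\infty$. For every $s>\mu$ the right side is at most $s^{-1}\sum_{l\ge0}e^{-sl}Z(l+2)$, which is finite.

Fix $s>\mu$ and write $T=T_s$. Choose $\mathcal B:=\{x\le x_0\}$ so that $T\one_{\mathcal B^c}\le1/2$. For $\varphi\ge0$ and $x\le x_0\le x''\le x_0+1$, the form of the kernel gives
\[
T\varphi(x,-)\le CT\varphi(\mathbf o),\qquad T\varphi(x,+)\le CT\varphi(x'',+).
\]
Moreover $\mm_{-+}$ charges $\{x_0\le x'\le x_0+1\}$. It follows that
\[
T\varphi\le C(T\varphi+T^2\varphi)(\mathbf o)\ \text{ on }\mathcal B,\qquad
\one_{\mathcal B}\le C(T\one_{\mathbf o}+T^2\one_{\mathbf o}).
\]
Since (\ref{loop}) is finite, $\sum_nT^n\one_{\mathcal B}$ is bounded on $\mathcal B$. Now split an arbitrary path at its first and last visits to $\mathcal B$. The initial and final parts, and the paths which never visit $\mathcal B$, are summed by geometric series of ratio $1/2$.
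\end{proof}

Let $b_{\min}\le1\le b_{\max}$ be the extreme slopes of the string, the final ray included.

\begin{lem}\label{mom}
Let $\e,\e'\in(0,1)$ and $s>\mu$. For all large $r$:

(a) $\EE\exp\big(E+(1-\e')D\big)\preceq e^{Ck/r^2}$ for the vertical type. The same holds for the horizontal type if the expectation is restricted to $\{b_{\min}\ge\e\}$.

(b) $\EE\exp\big((1-\frac s{2r})E+(1-\e)r(1-b_{\min})\big)\preceq e^{Ck/r^2}$ for the horizontal type.
\end{lem}

\begin{proof}
We use (\ref{law}). The heights of the faces add up to at most $Ck$. So, for any fixed $\lambda$, we may insert a factor $e^{-\lambda Y/r^2}$ for each face, at a total cost $e^{Ck/r^2}$.

(a) All faces are regular, with $w\ge\e r$. The direction from $z_f$ to $z_{f+1}$ is prescribed, so each face contributes at most
\[
\frac1{\e'}\sup_{\s,\ w\ge\e r}\sum_{\s'}M^w_{\s\s'}(\lambda\e^2/4).
\]
This is at most $1/2$ if $\lambda$ and then $r$ are large. Sum over $F$.

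(b) Take $s'\in(\mu,s)$ and $\varphi:=\sum_nT_{s'}^n1$. Then $1\le\varphi\le C_0$ and $T_{s'}\varphi=\varphi-1$. For a large $x_1$, put $\bar z(x):=\hat z(x\vee x_1)$ and $\tilde\varphi(x,\s):=\varphi(x\wedge x_1,\s)$. Let $\tilde T$ be obtained from $T_{s'}$ by replacing $e^{-s'\hat\tau}$ with
\[
\exp\big((1-\e)|\bar z(x)-\bar z(x')|-sH/2r-\lambda Y/r^2\big).
\]
If $x'\le x_1$, then $sH/2r=s\hat\tau\,h(x'/2r)\ge s'\hat\tau$ for large $r$. So these faces contribute to $\tilde T\tilde\varphi(x,\s)$ at most $T_{s'}\varphi(x\wedge x_1,\s)=\tilde\varphi(x,\s)-1$.

If $x'>x_1$, we use $H=Y\ell(2r/x')$ and the bound $\ell(a)\ge a/2$ for $a\ge10$. Distinguishing $x'\le r/5$ from $x'>r/5$, we get
\[
sH/2r+\lambda Y/r^2\ge\min\{sx_1/2,\ \lambda/25\}\,Y/x'^2 .
\]
A factor $e^{-\e|\hat z(x)-\hat z(x')|}$ remains available. As in (a), these faces contribute at most $1/2$ once $x_1$ and $\lambda$ are large.

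Hence $\tilde T\tilde\varphi\le\tilde\varphi-\frac12$, and so $\sum_n\tilde T^n1\le2C_0$. The step to the final ray, where $x=2r$, carries a factor at most 1. To conclude, note that the total variation of $\bar z$ along the string is at least $r(1-b_{\min})-\frac12\log(2r)-x_1/2$.
\end{proof}

\subsection{Proof of (\ref{up})}

In this subsection and the next we assume that $k\le L^5$, and that $\omega<\infty$ in cases 3 and 4. The factors hidden in $\preceq$ are then $e^{o(L^{1/3})}$. Put $\nu:=0,\ 0,\ \omega/6,\ \omega/3$ in cases 1, 2, 3, 4 respectively. For a polygonal line with sides $(\tau_f,Y_f)$, let
\[
E^*:=\begin{cases}
E&\text{in cases 1 and 2,}\\
\frac12\sum_f\tau_f(b_f-1)^2&\text{in case 3,}\\
\frac12\sum_fY_f(1/b_f-1)^2&\text{in case 4 ($+\infty$ if some $b_f=0$).}
\end{cases}
\]

Since $\Delta$ is nondecreasing in $k$, in case 2 we may enlarge $k$, without changing $R$, so that $R=\rho(0,0)R_0$. Then $\delta=0$ in that case too. It now suffices to bound $\PP(\Delta>r)$ for $r=\rho R_0$ with a fixed $\rho>\rho(\delta,\nu)$. Recalling (\ref{2nu}), we may assume that, for some $\e>0$,
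\begin{equation}\label{rbig}
r\ge(1+\e)\sqrt{\mu L/2},\qquad r\ge(1+\e)L/3,\qquad r\ge(1+\e)L
\end{equation}
in cases 2, 3 and 4 respectively. Put $N:=k/r^2=L^{1/3}/\rho^2$.

In cases 2 and 4 we use the horizontal string of order $m=\lceil k\rceil$. We have $\PP(S_m>Ck)\le e^{-2L}$. In cases 1 and 3 we use the vertical string of order $m=\Pi(k)+1$. The event $\{S_m\le k+1\}$ is then independent of $\Delta$ and has probability above $1/2$, and $\PP(m>Ck)\le e^{-2L}$. So we may sum over deterministic $m\le Ck$ and assume that $k<S_m\le k+1$. In all cases $\Delta>r$ implies $E^*>L$.

\medskip\noindent\emph{Step 1: exceptional strings.} In case 2, Lemma \ref{mom}(b) gives
\[
\PP(E>L,\ b_{\min}<\e_1)\preceq\exp\Big(-L+\frac{sL}{2r}-(1-\e_1)^2r+CN\Big).
\]
By (\ref{rbig}) this is at most $\exp(-L-c\sqrt L)$ if $s-\mu$ and $\e_1$ are small. In case 4 the same lemma gives $\PP(b_{\min}<\e_1)\le e^{-(1+c)L}$. So we may assume that $b_{\min}\ge\e_1$ for horizontal strings.

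We claim that $E^*>L$ then implies
\begin{equation}\label{ED}
E\ge L-(1-c)D-C .
\end{equation}
This is trivial in cases 1 and 2. In case 3 we use
\[
h(b)\ge\tfrac12(b-1)^2\big(1-\tfrac13\log(b\vee1)\big).
\]
For $b\ge1$ this is the Pad\'e bound $\log b\ge3(b^2-1)/(b^2+4b+1)$. It gives $E\ge L-\frac L3\log b_{\max}$, while $D\ge q\log b_{\max}$. In case 4 we use $\ell(1/b)\ge\frac12(1/b-1)^2(b\wedge1)$. It gives $E\ge Lb_{\min}$, while $D\ge r(1-b_{\min})-C$. In both cases (\ref{ED}) follows from (\ref{rbig}).

By (\ref{ED}) and Lemma \ref{mom}(a) with $\e'=c/2$, the strings with $E^*>L$ and either $D>C_1N$ or $E>L+C_1N$ have probability at most $e^{-L-N}$, if $C_1$ is large. We discard them too.

\medskip\noindent\emph{Step 2: profiles.} For a remaining string put $u_f:=(Y_1+\dots+Y_f)/k$ and $u:=u_F$. Let $\psi:=z_f/(\rho^3N)$ on $(u_{f-1},u_f]$, and $\psi:=0$ beyond $u$. We call $(u,\psi)$ the \emph{profile}. Both $u$ and the total variation of $\psi$ are bounded. Hence all profiles lie in a compact subset $\mathcal C$ of $\mathbb R\times L^1$, on which $\psi$ is uniformly bounded.

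Uniformly over these strings,
\[
\log b_f=(1+o(1))\,z_f/r=(1+o(1))(L/k)^{1/2}\psi(u_f).
\]
For the horizontal type this uses $\delta=0$. Hence $E/L=\sE(u,\psi)+o(1)$, and so $\sE(u,\psi)\to1$. Also $\sT(u,\psi)\le1+o(1)$, since $\sum\tau_f\le k+1$ for the vertical type and $\sum Y_f\le k+1$ for the horizontal type. A third order expansion of $h$ and $\ell$ gives
\begin{equation}\label{cubic}
E^*=E+N\,\Theta(u,\psi)+o(N),\qquad \Theta(u,\psi):=\pm\nu\rho^2\int_0^u\psi^3,
\end{equation}
with the minus sign in case 4 only. This sign does not affect $\rho(0,\nu)$, because $\mathcal A_0$ and $J_u$ are invariant under $\psi\mapsto-\psi$.

\medskip\noindent\emph{Step 3: a Chernoff bound.} Let $\theta$ be Lipschitz on $[0,\infty)$ with $\theta(0)=0$ and $\sup|\theta|<1$. Let $\eta>0$, and put
\[
\Phi(u,\psi):=\int_0^u\big(\rho^3\theta'\psi-\Lambda(\theta)-\eta\big).
\]
We claim that, over the remaining strings,
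\begin{equation}\label{chern}
\int e^{N\Phi}\,d\nn\preceq1 .
\end{equation}
Summation by parts gives $N\rho^3\int\theta'\psi=\sum_f\theta(u_f)\s_fd_f$. So integration in $z_{f+1}$ yields a factor at most $1/(1-\s_f\theta(u_f))$, and the last vertex yields a factor at most 1.

Let $e_\theta$ be the normalized right Perron vector associated with $\varrho(\Lambda(\theta),\theta)=1$. Write $y':=y+Y/k$. Uniformly in $y$, $\s$ and the relevant values $w\sim2r$, we have
\[
\sum_{\s',j}\frac{2Y}w\kappa_j^w(\s,\s')\,e^{-N\int_y^{y'}(\Lambda(\theta)+\eta)}\,
\frac{e_{\theta(y')}(\s')}{1-\s'\theta(y')}\le(1-c)\,e_{\theta(y)}(\s).
\]
Indeed, the terms with $Y>C'r^2$ have a sum which is small for large $C'$, by Lemma \ref{kernel} and $\Lambda\ge\Lambda(0)>0$. In the other terms $y'-y\le C'/N\to0$. For them we use Lemma \ref{kernel} and the entrywise bound $M(\Lambda(\theta)+\eta)\le(1-2c)M(\Lambda(\theta))$. Integrating from the last face backwards, we find that strings with $F$ vertices contribute $\preceq(1-c)^F$. This proves (\ref{chern}).

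\medskip\noindent\emph{Step 4: conclusion.} Since $\rho>\rho(\delta,\nu)$, every point of $\mathcal C\cap\mathcal A_\delta$ lies in an open set $\{\Phi>\Theta+\eta\}$ for some $\theta$ and $\eta$. By compactness and Step 2, finitely many of these sets ultimately contain the profiles of all remaining strings with $E^*>L$. For such a string in such a set, (\ref{cubic}) gives
\[
e^{-E}\le\exp\big(-L-\eta N+N\Phi+o(N)\big).
\]
Now (\ref{law}) and (\ref{chern}) prove (\ref{up}). \qed

\subsection{Proof of (\ref{low})}

When $R$ is a maximum, we split the sequence according to the larger term. Three mechanisms have to be considered.

\medskip\noindent\textbf{One long spacing (case 4).} Functions in $\mathcal K_2$ are continuous and vanish at 0. So $\Delta\ge S_1$, and $\PP(\Delta>(1-\e)L)\ge e^{-(1-\e)L}$.

\medskip\noindent\textbf{A run of long spacings (case 2).} Let $r:=(1-\e)\sqrt{\mu L/2}$ and $\eta>0$. Choose $X_0$ and $m_0$ so that the terms with $m\le m_0$ in $Z(X_0)$ add up to at least $e^{(1-\eta)\mu X_0}$. Starting at the point $r$, lay down $n_*:=\lfloor(1-\eta)L/(2rX_0)\rfloor$ consecutive cells of length $2rX_0$.

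Let $t=(t_1,\dots,t_m)$ be a configuration in these cells, with at most $m_0$ points in each. Let $\bar V$ be the product over the cells of the values of $V$, computed after division of the points by $2r$. Then $m$ and $|\log\bar V|$ are $O(\sqrt L)$. Put
\[
X(t):=L+r+1+m+\log\big((2r)^m\bar V\big)=L+o(L).
\]
This point lies beyond the last cell. Consider the event that, for one such $t$, the points of $\Pi$ in $[0,X(t)]$ are exactly those of $t$. Its probability is
\[
\sum_m\int e^{-X(t)}dt\ge\exp\big(-L-r-1+(1-\eta)\mu X_0n_*\big)\ge\exp(-L+c\sqrt L),
\]
provided $\eta$ is small.

On this event, let $G$ be nondecreasing with $|G-Q|\le r$ on $[0,k]$. Since $m+1\le k$, we have $G(m+)\ge X(t)-r$. The intervals from $G((i-1)+)$ to $G(i)$ are ordered and lie in $[t_i-r,t_i+r]$. So the product of their lengths is at most $(2r)^m\bar V$. By Jensen's inequality,
\[
I_\ell(G)\ge G(m+)-m-\int_0^m\log G'\ge L+1 .
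\]
Hence $\Delta\ge r$.

\medskip\noindent\textbf{Small oscillations (all cases).} Let $\rho<\rho(\delta,\nu)$, with $\delta=0$ except possibly in case 1. Put $r:=\rho R_0$ and $N:=k/r^2$, and let $\Theta$ be as in (\ref{cubic}).

\medskip\noindent\emph{Step 1: a target profile.} We construct a continuous piecewise linear $\psi$ on some $[0,u]$ with $\psi(u)=0$, a sign $\s$, and $t_0,\eta>0$ such that, for all $t\in[0,t_0]$,
\begin{equation}\label{target}
\begin{gathered}
\sT(u,\psi+\s t)<1,\qquad \sE(u,\psi)<1<\sE(u,\psi+\s t_0),\\
J_u(\rho^3\psi)+\rho^3t_0+3\eta<\Theta(u,\psi+\s t).
\end{gathered}
\end{equation}
Start from a pair in $\mathcal A_\delta$ which satisfies the inequality defining $\rho(\delta,\nu)$ for some $\rho_1>\rho$. If $\nu>0$, change the sign of $\psi$ if necessary so that $\Theta\ge0$. Convexity and $J_u(0)<0$ give $J_u(\rho^3\psi)<\Theta(u,\psi)$. They also show that $a\mapsto J_u(a\psi)$ is continuous at $\rho^3$.

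The first variation of $\sE/\sT$ at $\psi$ is not zero. This is clear if $\delta=0$. If $\delta>0$, its vanishing would mean that $b:=e^{\delta\psi}$ satisfies $\sT(b-1)+\delta^2\sE=0$ almost everywhere. Then $b$ is constant and $\delta^2\sE=\sT h(b)$. So $b\log b=0$, which contradicts $\sE=1$.

A small smooth perturbation therefore makes $\sE/\sT>1$. A small dilation then gives $\sE=1$ and $\sT<1$. By (\ref{Jprop}) we keep $J_u(\rho^3\psi)<\Theta$. By strict convexity there is a sign $\s$ with $\sE(u,\psi+\s t)>1$ for all $t>0$. Choose $t_0$ and $\eta$ small, and multiply $\psi$ by a number slightly below 1. Now (\ref{target}) holds. It remains true after a smooth averaging of small left shifts of $\psi$, which does not increase $J_u$ and makes $\psi(u)=0$. By (\ref{Jprop}) it also survives a fine linear interpolation.

\medskip\noindent\emph{Step 2: chains which follow the target.} In all four cases we use vertical pins with $q=r$, so that $w=2r$ and $z=r\log b$. Consider chains starting at $P_0^+$ whose last face satisfies $\s_Fz_F>0$. Put $\s_0=+$, and define $d_f$ and the profile as before. By Lemma \ref{face}, the expected number of such chains is given, in the coordinates $(\s_f,j_f,d_f)$, by
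\begin{equation}\label{inten}
e^{-E+z_1}\prod_{f=1}^F\Big[\frac{2Y_f}w\,\kappa_{j_f}^w(\s_{f-1},\s_f)\,e^{-d_f}\,\mathrm dd_f\Big].
\end{equation}
The brackets form a homogeneous Markov additive kernel, to which we apply the usual exponential change of measure.

Take an interval of length $l$ on which $-\rho^3\psi'$ equals a constant $v$. By Lemma \ref{kernel}, $\Lambda$ is smooth. Choose $\theta$ with $\theta v-\Lambda(\theta)=\Lambda^*(v)$, so that $\Lambda'(\theta)=v$. Multiply the bracket by $\exp(\theta\s_fd_f-\Lambda(\theta)Y_f/r^2)$. Then normalize it by its Perron vector and its Perron root, which is $1+o(1)$.

We obtain a Markov kernel under which the transition probabilities of the signs stay away from 0. The variables $Y_f/r^2$ and $\s_fd_f$ have bounded second moments. Their stationary means converge to $\bar y:=-\partial_s\varrho>0$ and $\partial_\theta\varrho=v\bar y$. Run this kernel for $\lfloor Nl/\bar y\rfloor$ steps, and do so for each interval in turn. By the law of large numbers and Kolmogorov's inequality, the profile converges uniformly to $(u,\psi)$ in probability. Undoing the change of measure, we find that the product of the brackets gives mass at least
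\[
\exp\big(-NJ_u(\rho^3\psi)-o(N)\big)
\]
to sequences whose profile is within $o(1)$ of $(u,\psi)$.

Append a last face with $\s_F=\s$, $Y_F\le Cr^2$ and $d_F=\rho^3Nt$, where $0<t<t_0$. For large $C$, the sum over $j_F$ contributes a factor at least $c$. The profile becomes $(u,\psi+\s t)$ up to $o(1)$, and (\ref{cubic}) still applies. As a function of $d_F$, the quantity $E^*-z_1$ has derivative $O(k)$. By (\ref{target}) it passes from below $(1-c)L$ to above $(1+c)L$. Hence
\begin{equation}\label{window}
L+\eta N\le E^*-z_1\le L+\eta N+1
\end{equation}
for a set of $d_F$ of measure at least $c/k$.

By (\ref{cubic}), (\ref{target}) and (\ref{inten}), the expected number of these chains is at least $\exp(-L+2\eta N-o(N))$. There are $O(k)$ possible end pins, and each is reached by at most one chain. So one of these chains exists with probability at least $\exp(-L+\eta N)$.

\medskip\noindent\emph{Step 3: such a chain forces $\Delta$ to be large.} Let $i_f$ be the indices of its vertices, and let $\se$ be the integrand of $I$.

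In cases 1 and 3 we have $S_{i_F}=\sum\tau_f<k$, because $\sT<1$. Let $|g-\Pi|\le r$ on $[0,k]$. Put $\theta_f:=\se'(b_f)$, $\theta_{F+1}:=0$ and $y_f:=(g-\Pi)(S_{i_f})+\s_fr$. Then $\s_fy_f\ge0$ and $y_0=r$. By convexity and summation by parts,
\[
I(g)\ge E^*+\sum_f\theta_f(y_f-y_{f-1})\ge E^*-r\theta_1=E^*-z_1-o(N).
\]

In cases 2 and 4 we have $i_F<k$, because $u=\sT<1$. Let $|G-Q|\le(1-\e)r$ on $[0,k]$. Put $\theta_f:=\se'(1/b_f)$, which is $o(1)$, and $\theta_{F+1}:=0$. Apply Fenchel's inequality on each $[i_{f-1},i_f]$; it also covers a singular part, since $\theta_f<1$. Using $j_f=Y_f+(\s_f-\s_{f-1})r$, we get
\begin{align*}
I(G)&\ge\sum_f\big(\theta_f\tau_f-j_f\se^*(\theta_f)\big)-(1-\e)r\sum_f|\theta_f-\theta_{f+1}|\\
&=E^*+r\se^*(\theta_1)+r\sum_f\Big(|\se^*(\theta_f)-\se^*(\theta_{f+1})|-(1-\e)|\theta_f-\theta_{f+1}|\Big).
\end{align*}
Since $\se^*(0)=0$ and $(\se^*)'(0)=1$, the last sum is nonnegative and $r\se^*(\theta_1)=-z_1+o(N)$.

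By (\ref{window}), the functional exceeds $L$ in all cases. Thus $\Delta\ge(1-\e)r$. As $\rho$ and $\e$ are arbitrary, this proves (\ref{low}). \qed

\subsection{End of the proof of Proposition \ref{main}}

Suppose that $\omega=\infty$, so that $R_0=o(L)$. In cases 3 and 4, (\ref{up}) follows from cases 1 and 2 and Lemma \ref{haus}. In case 4, (\ref{low}) follows from one long spacing. In case 3, every $g\in\mathcal K_2$ has $g(k)\le k+\sqrt{2kL}$. Let $j$ be the least integer above $k+\sqrt{2kL}+(1-\e)L/3$. By Stirling's formula $\PP(\Pi(k)=j)\ge k^{-1}e^{-kh(j/k)}$, and
\[
kh(j/k)=L-\big(\e\sqrt2/3+o(1)\big)L^{3/2}k^{-1/2}.
\]
This proves (\ref{low}), because $L^{3/2}k^{-1/2}/L^{1/3}\to\infty$.

It remains to allow $k>L^5$ in cases 1 and 3. We use the approximation of \cite{KMT}.

\begin{Fact}
There are universal constants $c,C$ and a coupling of $\Pi$ with a Wiener process $W$ such that, for $k\ge2$ and $y>0$,
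\[
\PP\Big(\sup_{[0,k]}|\Pi-\id-W|>C\log k+y\Big)\le Ce^{-cy}.
\]
\end{Fact}

Let $k\ge L^5$. By this fact and Lemma \ref{haus}, outside an event of probability $e^{-2L}$ the variable $\Delta/\sqrt k$ is within $o(L^{-1/6})$ of a variable distributed as $d(W,\sqrt{2L}\,\SSS)$. That law does not depend on $k$. So the estimates pass from $k=L^5$ to all larger $k$. \qed

\subsection{Proof of Theorems \ref{T1}, \ref{T2} and \ref{T3}}

The scheme of Poissonization and blocking is classical; see \cite{DM,Varron}. Define $\Delta_n(k,L)$ like $\Delta$, with $\Pi_n:=nF_n(\cdot/n)$ and $Q_n:=nF_n^{-1}(\cdot/n)$ in place of $\Pi$ and $Q$. Let $R_n$ be the value of $R$ at $(k_n,L_n)$. The distances in the theorems equal $\Delta_n(k_n,L_n)/\sqrt{2k_nL_n}$. So we must show, in each case, that
\begin{equation}\label{goal}
\limsup_{n\to\infty}\Delta_n(k_n,L_n)/R_n=1\qquad\text{a.s.}
\end{equation}
Call $n$ \emph{wide} if $k_n>L_n^4$. In cases 2 and 4 we set the wide indices aside until the last step.

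\medskip\noindent\emph{Poissonization.} Let $K:=C_0k$, with $C_0\ge4$ so large that $K\ge36L$. Let $\Omega_n$ be the event that $|\Pi_n(K)-K|\le3\sqrt{KL}$, and let $\Omega$ be its analogue for $\Pi$. By Bernstein's inequality $\PP(\Omega^c)\le2e^{-2L}$. On $\Omega$ we have $\Pi(K)\ge2k$, so $\Delta$ depends only on the points in $[0,K]$.

On $[0,K]$, the law of $\Pi_n$ has density
\[
\PP\big(\Pi(n-K)=n-j\big)\big/\PP\big(\Pi(n)=n\big)
\]
with respect to that of $\Pi$, where $j$ is the number of points. Suppose that $kL/n\to0$. By Stirling's formula this density is ultimately at most 2, and at least $1/2$ on $\Omega$. Hence Proposition \ref{main} holds for $\Delta_n(k,L)$, and $\PP(\Omega_n^c)\le4e^{-2L}$. The condition $kL/n\to0$ holds below because $a_nL_n\to0$.

\medskip\noindent\emph{Adding observations.} Let $v\le v'$ with $\lambda:=v/v'\ge1-CL^{-5}$. Let $k/\lambda\le k'\le2k$ and $L'\le L$. We define an event $\mathcal G$ which depends only on $U_{v+1},\dots,U_{v'}$. In cases 1 and 3 it is
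\[
\sup_{t\le k}\Big|\sum_{v<i\le v'}\big(\one_{\{U_i\le t/v\}}-t/v\big)\Big|\le\sqrt k/L .
\]
In cases 2 and 4, where $k\le2L^4$, it is the event that none of these variables falls in $[0,2K/v]$. Doob's inequality, or a union bound, gives $\PP(\mathcal G^c)\le C(1-\lambda)L^4$. We claim that, on $\mathcal G\cap\{Q_v(k)\le2K\}$,
\begin{equation}\label{stab}
\Delta_v(k,L)\le\Delta_{v'}(k',L')+o(R).
\end{equation}

In cases 1 and 3, let $I(g)\le L'$ on $[0,k']$, and put $\tilde g:=\lambda g(\cdot/\lambda)$. Then $I(\tilde g)\le L$ on $[0,k]$, and
\[
\sup_{[0,k]}|\Pi_v-\tilde g|\le\sup_{[0,k']}|\Pi_{v'}-g|+(1-\lambda)\sup_{[0,k']}|g-\id|+\sqrt k/L .
\]
Here $\sup|g-\id|=O(\sqrt{kL})$ by Lemma \ref{haus}. In cases 2 and 4 we have $Q_v=\lambda Q_{v'}\le2K$ on $[0,k]$, so these two functions differ by $o(1)$. This proves (\ref{stab}).

\medskip\noindent\emph{Upper bound.} Let $n_i:=\lfloor\exp(i/(\log i)^5)\rfloor$. Then $n_{i+1}/n_i=1+O(L_{n_i}^{-5})$ and $L_{n_i}=\log i-5\log\log i+o(1)$. Put $k':=k_{n_{i+1}}n_{i+1}/n_i$ and $L':=L_{n_i}$, and let $R'$ be the corresponding value of $R$. By (\ref{H}), $k_n\sim k'$ and $R_n\sim R'$ uniformly for $n_i\le n\le n_{i+1}$.

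Almost surely $\Omega_{n_i}$ holds for all large $i$. Since each order statistic decreases with the sample size, $Q_n(k_n)\le2C_0k_n$ for all large $n$. Consider the first $n$ in $(n_i,n_{i+1}]$ at which this inequality holds together with $\Delta_n(k_n,L_n)>(1+2\e)R_n$. The event $\mathcal G$ for $(v,v')=(n,n_{i+1})$ is independent of $U_1,\dots,U_n$ and has probability at least $1/2$. By (\ref{stab}), such an $n$ exists with probability at most
\[
2\,\PP\big(\Delta_{n_{i+1}}(k',L')>(1+\e)R'\big)\le2\exp\big(-L_{n_i}-cL_{n_i}^{1/3}\big).
\]
This is summable in $i$, so the upper limit in (\ref{goal}) is at most 1.

\medskip\noindent\emph{Lower bound.} Now let $n_i:=i^{2i}$, so that $L_{n_i}=\log(2i\log i)$. Apply (\ref{stab}) with $v'=n_i$, letting the variables $U_j$, $n_{i-1}<j\le n_i$, play the role of the first $v$ observations. Take $k'=k_{n_i}$, $k=\lambda k'$ and $L=L'=L_{n_i}$. Since $1-\lambda=O(i^{-2})$, the probabilities of $\mathcal G^c$ and $\Omega_v^c$ are summable.

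The events $\{\Delta_v(k,L)>(1-\e)R\}$ for these subsamples are independent. By (\ref{low}) their probabilities are ultimately at least $1/i$. The Borel--Cantelli lemma shows that the upper limit in (\ref{goal}) is at least 1. This remains true along any set of indices $n_i$ over which $\sum1/i$ diverges. Cases 1 and 3 are now complete.

\medskip\noindent\emph{Wide indices in cases 2 and 4.} We use the local Bahadur--Kiefer bound of Einmahl and Mason (\cite{EM}, Theorem 5; see also \cite{Varron}).

\begin{Fact}
If $a_n\downarrow0$, $k_n\uparrow\infty$ and $k_n/L_n^{7/3}\to\infty$, then almost surely
\[
\sup_{[0,k_n]}|\Pi_n+Q_n-2\,\id|=O\big((k_nL_n)^{1/4}(L_n+\log k_n)^{1/2}\big).
\]
\end{Fact}

Suppose that there are infinitely many wide indices. Then $\delta=0$, and $\omega=0$ in case 4. Apply the fact to the bandwidths $a_n\vee(L_n^4/n)$. Along the wide indices the error is $o(R_n)$, and $L_n=o(R_n)$. The set $\mathcal K_2$ is symmetric about $\id$. So, by Lemma \ref{haus}, the ratio in (\ref{goal}) differs along these indices by $o(1)$ from the ratio of case 1.

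This completes the upper bound. For the lower bound, $\sum1/i$ diverges either over the $i$ for which $i^{2i}$ is wide, or over the others. In the first situation we use case 1 along those indices. In the second we use the direct argument above. This proves (\ref{goal}) in all four cases. \qed

\end{document}
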